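# An Approximation Scheme for DNN Resource Scheduling over a Fixed Number of Shared Links, and a Factor-Two Threshold for General Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs that train deep neural networks (DNNs) alternate between computing and exchanging gradients, so jobs that share a link can gain speed by taking turns on it. We determine how well such interleaving can be optimized for synchronous layered jobs with dedicated processors, deterministic layer times and preemptible communication. We prove three results. i) For any fixed number of shared links, a polynomial-time algorithm takes target long-run training speeds and either correctly reports that they are infeasible or meets every target up to a factor $1-\epsilon$. The numbers of jobs, layers and time scales are unrestricted. ii) If the number of resource types is also fixed and job configurations are listed explicitly, the scheme extends to joint admission, resource allocation and communication scheduling, losing a factor $1-\epsilon$ in both speed and utility. iii) On arbitrary networks with fixed configurations, static bandwidth reservation is a 2-approximation for the weighted total speed and for the minimum speed, and every smaller constant factor is NP-hard. The constants in our scheme are very large, so its purpose is to settle approximability.

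## I. Introduction

The layered structure of a DNN lets a training job transmit some layers while it computes others. Yu, Wu, Ji and Liu [1] turned this overlap into a training speed model and used it to choose which jobs to admit and how many workers and parameter servers (PSs) to give them. Their model reserves bandwidth for each job, so the speed of one job does not depend on the others. They left network topology and contention among jobs as open directions. Later systems showed that contention matters, and that shifting one job's communication into another's computation can speed up both [6], [7].

Optimizing this interleaving is difficult for three reasons. First, contention changes the iteration times, so the periods to be interleaved depend on the schedule itself. This is identified as an obstacle in [7]. Second, iteration times can differ by exponential factors, and an optimal schedule need not have a short period. Third, jobs with little traffic cannot simply be averaged out. Together they may fill a link, and each may have to fit its messages into the silences of larger jobs, both faster and slower than itself.

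We overcome these difficulties in the model of Section III, comparing against all schedules, periodic or not. Our results are as follows.

- **An approximation scheme.** With $m$ shared links, a vector of target speeds can be rejected correctly, or met up to a factor $1-\epsilon$, in time $f(m,\epsilon)$ times a polynomial (Theorem 7). Unless P = NP, the dependence on $1/\epsilon$ cannot be polynomial, even for one link (Theorem 12). The scheme also handles any number of links if jobs and links form a forest of bounded degree (Corollary 9).

- **Joint scheduling.** For fixed numbers of links and resource types, and explicitly listed configurations, we approximate the admission and allocation problem of [1] with contention included (Theorem 8). Speeds and utility each lose a factor $1-\epsilon$, and all capacities are respected exactly. The key is a structure result (Lemma 5). In a near-optimal schedule, jobs need to coordinate only through a *constant number of binary digits of the current time*. Contention then becomes a knapsack constraint of constant dimension.

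- **The threshold for general networks.** With fixed configurations and at most $k$ jobs per link, static reservation loses at most a factor $2-1/k$ for every job (Theorem 10). Approximating the weighted total speed within a constant below 2 is NP-hard. Under the Unique Games Conjecture (UGC), $2-1/k$ is optimal for each $k\ge2$ (Theorem 11).

Section II discusses earlier work and Section III gives the model. Section IV develops the approximation scheme. Section V treats general networks and lower bounds, and Section VI concludes.

## II. Related Work

Wait-free and priority-based communication for a single job were developed in [2]–[4] and modeled in [1]. Yu, Ji, Rajan and Liu [5] gave a makespan guarantee under contention. They describe contention by a slowdown formula in the number of jobs sharing a link, so interleaving is not a decision in their model. Crux [8] assigns paths and priorities to competing jobs. Periodic patterns have also been used to schedule supercomputer I/O [9].

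The closest works on our problem are CASSINI [6] and MLCC [7]. CASSINI optimizes time shifts of fixed traffic patterns over the least common multiple of their periods. It proves that the shifts on different links can be made consistent when the job–link graph has no cycle. MLCC modifies congestion control so that jobs drift into an interleaved state, and analyzes convergence. To our knowledge, no polynomial-time approximation scheme was known for optimal interleaving, even with one link and one layer per job.

The closest algorithms are the approximation schemes for recharging bandits [10] and pinwheel scheduling [11]. There, tasks have unit length on one machine. Only a constant number of frequent tasks have large density, and their schedule can be enumerated. Here a job of any period can carry a large share of the traffic, on several links at once.

Our proof adapts the energy increment of weak regularity [12], the entropy argument of [13], [14], the shifting technique [15], and knapsack rounding [16], [17]. Section V uses the optimality condition of proportional fairness [18] in the manner of [19], and the hypergraph hardness theorems of [20], [21].

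## III. System Model and Problem Formulation

### A. General Problem Formulation

There are $n$ jobs, $m$ shared links, and a set $\mathcal R$ of computing resources, each of capacity 1. Each job has an explicit finite list of *configurations*, such as choices of workers, PSs and placement. A configuration of job $i$ specifies the following rational data:

- a demand vector $\mathbf d_i\ge\mathbf 0$ for the computing resources;
- for each layer $j=1,\dots,N$, a backward propagation (BP) time $b_j\ge0$, a forward propagation (FP) time $f_j\ge0$, and a communication time $r_j\ge0$ at the job's *line rate*, the rate it gets when alone;
- the fraction $a_{ie}\in[0,1]$ of link $e$ that the job occupies at line rate.

We assume $\sum_j r_j>0$, and omit the job index when only one job is involved. Links private to a job affect only its line rate and do not count toward $m$.

An iteration runs BP on layers $N,\dots,1$ and then FP on layers $1,\dots,N$, on dedicated processors. The data of layer $j$ is released when its BP ends and must be delivered before its FP starts. Data is divisible, and push and pull form one pipelined stream. This is the priority-based model of [1], [3] with vanishing slice size. Moving all FP time to layer $N$ gives wait-free training, and a single layer gives sequential training.

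A *schedule* offers job $i$ a measurable fraction $x_i(t)\in[0,1]$ of its line rate, subject to
$$\sum_i a_{ie}x_i(t)\le1\qquad\text{for all } e,t. \tag{1}$$

For given configurations, the *speed region* $\Lambda$ consists of the vectors $\lambda\ge0$ with the following property. For every $\eta>0$ and all large $H$, some schedule lets each job $i$ finish at least $(1-\eta)\lambda_iH$ iterations in $[0,H]$. This region is closed downward, and it is convex by time sharing.

Job $i$ has a nondecreasing utility $\mu_i(\lambda_i)\ge0$ that can be evaluated in polynomial time. This includes any nonincreasing function of the completion time estimate $E_i/\lambda_i$ used in [1], where $E_i$ is the number of iterations. The problem is to choose a set $S$ of jobs, their configurations and their speeds to
$$\text{maximize }\sum_{i\in S}\mu_i(\lambda_i)\quad\text{subject to}\quad\sum_{i\in S}\mathbf d_i\le\mathbf 1,\quad(\lambda_i)_{i\in S}\in\Lambda. \tag{2}$$
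We write OPT for the supremum.

### B. Training Speed Modeling

Define
$$B_j=\sum_{l\ge j}b_l,\qquad F_j=\sum_{l\ge j}f_l,\qquad R_j=\sum_{l\le j}r_l,\qquad c=B_1+F_1,\qquad r=R_N.$$
Below, $c_i$ and $r_i$ denote these totals for job $i$. An interval $[u,v]$ *fits* under the rate $x$ if
$$v-u\ge c\qquad\text{and}\qquad\int_{u+B_j}^{v-F_j}x(t)\,dt\ge R_j\quad\text{for all }j.$$
Under the *priority rule*, a job computes whenever it can and sends its pending layer of smallest index.

**Lemma 1 (Iterations).** *An iteration can be executed in $[u,v]$ only if this interval fits. If it fits, the priority rule finishes an iteration by time $v$ when started at any time up to $u$.*

*Proof.* Layers $1,\dots,j$ must all be sent during $[u+B_j,v-F_j]$, which gives necessity. Conversely, these windows grow with $j$, so they can be filled from the innermost outward. The priority rule is earliest-deadline-first for the deadlines $v-F_j$, so it also meets them. FP then ends by $v$. ∎

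A job running alone therefore has iteration time $P=\max_j(B_j+F_j+R_j)$. Hence $\Lambda$ lies in the polytope
$$\bar\Lambda=\Big\{\lambda\ge0:\ \lambda_iP_i\le1\ \ \forall i,\quad\sum_ia_{ie}r_i\lambda_i\le1\ \ \forall e\Big\}.$$
For $\lambda\in\bar\Lambda$ we ignore jobs with $\lambda_i=0$, and write $T_i=1/\lambda_i$ and $\rho_i=r_i/T_i\le1$.

**Lemma 2 (Reservation).** *For $\lambda\in\bar\Lambda$ and $\alpha>0$, every interval of length $(1+\alpha)T$ fits under the constant rate $\rho/(\alpha+\rho)$.*

*Proof.* Sending $R_j$ takes time $R_j+\alpha R_j/\rho\le R_j+\alpha T$, and $B_j+F_j+R_j\le T$. ∎

## IV. Solution Approach

We proceed in three steps. We first give a robust measure of a job's speed. We then restrict each job to a constant-size menu of traffic patterns. Finally, we select patterns by solving a knapsack problem.

We may assume $a_i:=\max_ea_{ie}>0$, by adding one dummy link with $a_{ie}=1/n$. Let $1/\epsilon\ge40$ be an integer. We use the following constants, which depend only on $m$ and $\epsilon$:
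$$K=(m/\epsilon+1)^m,\quad C=1+\frac{2mK}{\epsilon},\quad U=\frac{C^2}{\epsilon^2},\quad L=\frac{2U}{\epsilon^2},\quad q=\Big\lceil\log_2\frac{4LU}{\epsilon}\Big\rceil,$$
$$\delta=\frac{\epsilon^3}{8m^2L^2U^2},\quad\beta=\frac{\delta^5}{m^2U^2},\quad g=\Big\lceil2\log_2\frac1\delta\Big\rceil,\quad G=\Big\lceil\frac{g+2q}{\delta}\Big\rceil.$$
Fix configurations and targets $\lambda\in\bar\Lambda$. The *weight* of job $i$ is $w_i=a_i\rho_i$, so $\sum_iw_i\le m$.

*Step 1) Scoring a traffic profile:* A *profile* of job $i$ is a function $\xi$ of time with values in $[0,U_i]$, where $U_i=\min\{U,1/\rho_i\}$. It represents the rate $\rho_i\xi$.

The digit of time $t$ at position $h\in\mathbb Z$ is $\lfloor2^{-h}t\rfloor\bmod2$. Let $h_i=\lfloor\log_2T_i\rfloor$. The *frames* of job $i$ are the dyadic intervals of length $W_i=2^{h_i+q}$, and its *slots* are those of length $2^{h_i-q}$. Its *own digits*, at positions $D_i=\{h_i-q,\dots,h_i+q-1\}$, identify a slot within a frame. Note that $T_i/W_i\le\epsilon$.

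For an interval $[u,v]$, call
$$J_j=[u+(1-\epsilon)B_j,\ v-(1-\epsilon)F_j]$$
the *widened window* of layer $j$. A *run* is an interval made of consecutive slots of one frame, with length at least $(1-\epsilon)c+\epsilon T/(2U)$. Its *value* is
$$1-\frac Lr\max_j\Big(R_j-\rho\int_{V_j}\xi\Big)^+,$$
where $V_j$ is the union of the slots contained in $J_j$.

Values depend only on the vector $y$ of slot averages of $\xi$ in the frame. Let $\phi(y)$ be $T/W$ times the largest total value of a set of non-overlapping runs, possibly empty. It can be computed by dynamic programming over the $2^{2q}$ slots. The *score* $\Phi(\xi)$ is the average of $\phi$ over all frames in the horizon, or in one period if $\xi$ is periodic.

Call an interval *good* if its length is at least $\max\{c,T/U\}$ and $\rho\int_{J_j}\xi\ge R_j$ for all $j$.

**Lemma 3 (Scores).**

*(a) $|\phi(y)-\phi(y')|$ is at most $L$ times the mean of $|y-y'|$, and $0\le\phi\le LU$. Hence $\Phi$ is $L$-Lipschitz for the time average of $|\xi-\xi'|$.*

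*(b) A cyclic shift of $y$ lowers $\phi(y)$ by at most $\epsilon$.*

*(c) Let $H$ be a multiple of $W$. If $[0,H]$ contains at least $(1-2\epsilon)H/T$ non-overlapping good intervals, then $\Phi(\xi)\ge1-4\epsilon$.*

*(d) A run of positive value satisfies $\rho\int_{J_j}(\xi+\epsilon)\ge R_j$ for all $j$.*

*Proof.* (a) The value of a run changes by at most $(L/T)\int_u^v|y-y'|$. Sum over the runs, and note that $\phi(0)=0$.

(b) The shift breaks at most one run, and $T/W\le\epsilon$.

(c) At most $H/W\le\epsilon H/T$ of the intervals cross a frame boundary. Shrink each of the others to slot boundaries. It loses at most two slot lengths, so it becomes a run. Each $V_j$ misses at most four slot lengths of the old $J_j$, which carry at most $4Ur2^{-q}\le\epsilon r/L$ data. The value is thus at least $1-\epsilon$, and $\Phi\ge(1-3\epsilon)(1-\epsilon)$.

(d) The deficit is less than $r/L$. Since $|J_j|\ge\epsilon T/(2U)$, the added term supplies at least $\epsilon^2r/(2U)=r/L$. ∎

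*Step 2) Choosing a clock and patterns:* A *clock* is a finite set $D$ of digit positions. A *cell* $\sigma\in\{0,1\}^D$ is a reading of these digits. We build a clock from the targets as follows.

Divide the digit positions periodically into *gaps* of length $g$ and *blocks* of length $G-g$. A job is *cut* if $D_i$ meets a gap. Under a random alignment this has probability at most $\delta$. We choose an alignment in which the cut jobs have weight at most $\delta\sum_iw_i\le\delta m$. Every other job belongs to the block containing $D_i$, and the weight of a block is the total weight of its jobs.

Scan from the highest occupied block to the lowest. A block of weight above $\beta$ forms a *heavy band*. Group the other blocks greedily into *light bands* of weight at most $\beta$, each consisting of consecutive blocks and the gaps between them. Two adjacent bands together weigh more than $\beta$, so there are $M\le2m/\beta+1$ bands.

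The clock $D$ consists of the heavy bands and the $M+1$ gaps that border bands. Thus $|D|\le d_0:=\lceil2m/\beta+2\rceil G$.

For any clock $D$, a *pattern* of job $i$ is a profile of one of two kinds:

- a *bound* pattern depends only on the digits in $D$;
- a *free* pattern depends only on the digits in $D\cup D_i$, and is allowed only if $D\cap D_i=\emptyset$ and $w_i\le\beta$.

Let $\bar\xi(\sigma)$ be the average of a pattern over cell $\sigma$. The *menu* of job $i$ consists of its patterns with values in $(\epsilon/L)\mathbb Z$ and score at least $1-7\epsilon$. For $|D|\le d_0$, the menu has constant size and is computable in polynomial time.

*Step 3) Solving the knapsack problem and forming a schedule:* We look for one pattern $\xi_i$ from each menu such that
$$\sum_ia_{ie}\rho_i\bar\xi_i(\sigma)\le1+4\epsilon\qquad\text{for all links }e\text{ and cells }\sigma. \tag{3}$$
There are only $m2^{|D|}$ constraints. Algorithm 1 converts a solution into a schedule whose rate at any given time is computable in polynomial time.

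> **Algorithm 1: From patterns to a schedule.**
>
> 1. Let $H_0$ be a power of two that is a multiple of every frame length and a period of every pattern.
> 2. Take the standard sample space of pairwise independent uniform offsets $o_i\in\mathbb Z_{2^{2q}}$. Its size is a power of two, polynomial in $n$ and $2^q$.
> 3. Cycle through this space, spending time $H_0$ on each point. In every free pattern, add $o_i$ modulo $2^{2q}$ to the slot number read from the own digits.
> 4. Set all profiles to zero whenever the load $\sum_ia_{ie}\rho_i\xi_i$ of some link exceeds $1+6\epsilon$. Call the results $\hat\xi_i$.
> 5. With $\theta=1+7\epsilon$, output $x_i(t)=\rho_i\big(\hat\xi_i(t/\theta)+\epsilon\big)/\theta$. Each job follows the priority rule.

### A. Performance Analysis

We first show that a job never needs to transmit much faster than its average rate. We then prove that (3) has a solution whenever $\lambda\in\Lambda$, and that Algorithm 1 realizes any solution.

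**Lemma 4 (Bounded peaks).** *Let $\lambda\in\Lambda$. For every sufficiently large power of two $H$, there are profiles $\xi_i$ on $[0,H)$ with $\Phi_i(\xi_i)\ge1-4\epsilon$ and $\sum_ia_{ie}\rho_i\xi_i(t)\le1+2\epsilon$ for all $e,t$.*

*Proof.* Take a schedule in which job $i$ performs exactly $n_i=\lceil(1-\epsilon)H/T_i\rceil\le H/T_i$ iterations. Let $x_i$ be the rate it actually uses. Cut $[0,H]$ into *pieces* at the endpoints of all original and widened windows. By averaging, we may assume that every layer is sent at a constant rate on each piece.

If $\rho_i\ge1/U$, put $\xi_i=x_i/\rho_i$. The iterations of this job last at least $\max\{c_i,r_i\}\ge\max\{c_i,T_i/U\}$, so they are good.

Every other job has $U_i=U$. We divide its traffic into *tasks*:

- If $c_i\ge\epsilon T_i/C$, each layer of each iteration is a task, with its widened window.
- Otherwise, all of the job's traffic is one task, with window $[0,H]$.

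Round each vector $(a_{ie}/a_i)_e$ up to multiples of $\epsilon/m$. This sorts these jobs into at most $K$ classes. Fix a class, and let $Y(t)=\sum a_ix_i(t)\le m$, summed over that class. For a task $\tau$ of job $i$, let $I_\tau$ be its window and let $p_\tau$ be $a_i$ times its size.

We claim that the amounts $p_\tau$ can be served within their windows at total rate at most $Y+\epsilon/K$, with task $\tau$ never exceeding rate $Cp_\tau/|I_\tau|$. By the max-flow min-cut theorem, it suffices to show, for each union $A$ of pieces, that
$$\sum_\tau p_\tau\Big(1-C\frac{|I_\tau\setminus A|}{|I_\tau|}\Big)^+\le\int_A\Big(Y+\frac\epsilon K\Big).$$
A task with a positive term has $|I_\tau\setminus A|\le|I_\tau\cap A|/(C-1)$. Let $A^*$ be the union of the windows of these tasks. A minimal subfamily covering $A^*$ covers each point at most twice, so $|A^*\setminus A|\le2|A|/(C-1)$. The original schedule serves these tasks inside $A^*$. The left side is therefore at most
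$$\int_{A^*}Y\le\int_AY+\frac{2m|A|}{C-1}=\int_A\Big(Y+\frac\epsilon K\Big),$$
which proves the claim.

Apply the claim to every class, and let $\rho_i\xi_i$ be the new rate of job $i$. The load of a link rises by at most $\epsilon$ from the added rates. It rises by at most $(\epsilon/m)\sum_ia_ix_i\le\epsilon$ from the rounding.

For a job of the first kind, each widened window has length at least $\epsilon c_i\ge\epsilon^2T_i/C$. Its new rate is thus at most $C^2r_i/(\epsilon^2T_i)=U\rho_i$, and its original iterations are good intervals.

For a job of the second kind, the new rate is at most $C\rho_i$. Split off $\lfloor n_i/(1+\epsilon)\rfloor$ consecutive intervals, each carrying $(1+\epsilon)r_i$ data. Each has length at least $T_i/C\ge\max\{c_i,T_i/U\}$. Removing ends of total length $c_i$ loses at most $C\rho_ic_i\le\epsilon r_i$ data, so these intervals are good.

For large $H$, every job has at least $(1-2\epsilon)H/T_i$ good intervals. Lemma 3(c) completes the proof. ∎

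**Lemma 5 (A constant-size clock suffices).** *If $\lambda\in\Lambda$ and $D$ is the clock of Step 2, then some choice from the menus satisfies (3).*

*Proof.* Take the profiles of Lemma 4, with $H$ so large that all clock positions lie below $\log_2H$. Set the cut jobs aside.

Let $t$ be uniform on $[0,H)$, so that its digits are independent. From highest to lowest, group them as
$$t=(z_0,s_1,z_1,\dots,s_M,z_M).$$
Here $s_k$ is band $k$, $z_0$ and $z_M$ contain all digits above and below the bands, and the other $z_k$ are gaps. Let $\pi_k=(z_0,s_1,\dots,z_{k-1})$. Put $\mathcal H_k=(\pi_k,s_k)$ if band $k$ is heavy, and $\mathcal H_k=\pi_k$ if it is light. When discussing job $i$, we write $k$ for its band.

*1) A short label predicts all link loads.* We construct a function $\zeta(t)$ of at most $\kappa=m^2U^2/\delta^2$ bits such that $y_i=\mathbb E[\xi_i\mid\mathcal H_k,\zeta]$ satisfies
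$$\mathbb E\Big|\sum_ia_{ie}\rho_i(\xi_i-y_i)\Big|\le\delta\qquad\text{for all }e. \tag{4}$$
Start with an empty label. If (4) fails for $e$, append the sign $\chi\in\{-1,1\}$ of the sum to the label, and let $y_i'$ be the new conditional expectations. Since $\mathbb E[\chi\xi_i]=\mathbb E[\chi y_i']$, Cauchy–Schwarz gives
$$\delta<\sum_ia_{ie}\rho_i\,\mathbb E[\chi(y_i'-y_i)]\le\Big(m\sum_iw_i\,\mathbb E(y_i'-y_i)^2\Big)^{1/2}.$$
By orthogonality, $\sum_iw_i\mathbb Ey_i^2$ grows by more than $\delta^2/m$. It never exceeds $mU^2$, so the process stops within $\kappa$ steps.

*2) Most light bands reveal little about the label.* The chain rule for mutual information gives $\sum_kI(s_k;\zeta\mid\pi_k)\le\kappa$. At most $\kappa/\delta^2$ light bands have a term above $\delta^2$. Set their jobs aside. These jobs weigh at most $\beta\kappa/\delta^2=\delta$.

For any other light band, let $s'$ be a fresh uniform copy of $s_k$. By Pinsker's inequality, the laws of $(\pi_k,s_k,\zeta)$ and $(\pi_k,s',\zeta)$ are within total variation distance $\delta$. Define
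$$\psi_i(\pi_k,s_k,\zeta)=\mathbb E[\xi_i\mid\pi_k,s_k,\zeta],$$
with value zero on null events. For a remaining job in a light band,
$$\mathbb E\big|\mathbb E_{s'}\psi_i(\pi_k,s',\zeta)-y_i\big|\le U\delta, \tag{5}$$
$$\mathbb E\Big|\sum_\ell\Pr(\zeta=\ell\mid\mathcal H_k)\,\psi_i(\pi_k,s_k,\ell)-\mathbb E[\xi_i\mid\pi_k,s_k]\Big|\le U\delta. \tag{6}$$
Indeed, each expression compares averages of $\psi_i\in[0,U]$ under the conditional distributions of those two laws. In (5) we condition on $(\pi_k,\zeta)$, and in (6) on $(\pi_k,s_k)$. For a heavy band, $\psi_i=y_i$ and the left side of (6) is zero.

*3) Sampling the old schedule.* Write a cell as
$$\sigma=(\omega_0,[s_1],\omega_1,\dots,[s_M],\omega_M),$$
where the $\omega_k$ are the $M+1$ gaps and $s_k$ appears only for heavy bands. For each $k$ and each possible initial segment of a cell ending with $\omega_k$, draw an independent uniform value of $z_k$. If $k\ge1$ and band $k$ is light, draw an independent uniform $s_k$ as well.

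Let $\Gamma(\sigma)\in[0,H)$ consist of the draws attached to the initial segments of $\sigma$, with the heavy bands copied from $\sigma$. Over a uniform cell and the draws, $\Gamma(\sigma)$ is uniform.

The *$k$-stem* of $\sigma$ is the part above $\omega_k$. Fix a $k$-stem and the draws attached to its initial segments. These determine $\mathcal H_k$ at $\Gamma(\sigma)$. Let $\hat p$ be the distribution of $\zeta(\Gamma(\sigma))$ over the cells with this stem. The $2^g$ values of $\omega_k$ use independent draws, and each gives an unbiased estimate of $\Pr(\zeta=\cdot\mid\mathcal H_k)$. So, for any function $\varphi$ from labels to $[0,U]$ that is independent of the remaining draws,
$$\mathbb E\Big|\sum_\ell\big(\hat p(\ell)-\Pr(\zeta=\ell\mid\mathcal H_k)\big)\varphi(\ell)\Big|\le U2^{-g/2}\le U\delta. \tag{7}$$

We now define patterns $\xi_i'$. For job $i$, split its band as $s_k=(s^+,s^0,s^-)$, the digits above, in and below $D_i$.

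- In a heavy band, use the bound pattern $\xi_i'(\sigma)=y_i(\Gamma(\sigma))$.
- In a light band, draw a private independent uniform $s_i^+$ for each $k$-stem. Use the free pattern
$$\xi_i'(\sigma,s^0)=\mathbb E_{s^-}\,\psi_i\big(\pi_k,(s_i^+,s^0,s^-),\zeta\big),$$
where $\pi_k$ and $\zeta$ are evaluated at $\Gamma(\sigma)$.

The free pattern is allowed because $D_i\cap D=\emptyset$ and $w_i\le\beta$.

*4) Scores are preserved.* Each frame of the new pattern corresponds to an old frame. The old frame has upper digits $(\pi_k,s^+)$ in a heavy band and $(\pi_k,s_i^+)$ in a light band. It is uniformly distributed when the new frame and the draws are random.

With $s_k$ formed from these upper digits, $s^0$ and $s^-$, the new and old averages in slot $s^0$ are respectively
$$\mathbb E_{s^-}\sum_\ell\hat p(\ell)\psi_i(\pi_k,s_k,\ell)\qquad\text{and}\qquad\mathbb E_{s^-}\mathbb E[\xi_i\mid\pi_k,s_k].$$
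By (6) and (7), their expected absolute difference is at most $2U\delta$.

Let $\hat\Phi_i$ be the average of $\phi_i$ over the corresponding old frames. Lemma 3(a) gives $\mathbb E|\Phi_i(\xi_i')-\hat\Phi_i|\le2LU\delta$. Moreover, $\hat\Phi_i$ averages $2^g$ independent terms in $[0,LU]$, one for each $\omega_0$, each with mean $\Phi_i(\xi_i)$. Hence
$$\mathbb E|\Phi_i(\xi_i')-\Phi_i(\xi_i)|\le3LU\delta.$$
Say that job $i$ *fails* if $\Phi_i(\xi_i')<1-5\epsilon$. By Markov's inequality, the expected weight of failing jobs is at most $3mLU\delta/\epsilon$.

*5) Loads are preserved.* Fix $\sigma$ and $\Gamma$. For jobs in light bands, the numbers $\bar\xi_i'(\sigma)$ are independent, with means $\mathbb E_{s'}\psi_i(\pi_k,s',\zeta)$. Their contribution to any link has standard deviation at most $U\sqrt{m\beta}\le\delta$.

Now let $\sigma$ and $\Gamma$ be random, so that $\Gamma(\sigma)$ is uniform. Setting jobs aside only removes nonnegative terms. Lemma 4, (4) and (5) therefore give
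$$\mathbb E\Big(\sum_ia_{ie}\rho_i\bar\xi_i'(\sigma)-1-2\epsilon\Big)^+\le\delta+mU\delta+\delta\le3mU\delta.$$
Call a cell *bad* if some link has mean load above $1+3\epsilon$ in it. The expected fraction of bad cells is at most $3m^2U\delta/\epsilon$.

*6) Repair.* There is an outcome in which the failing weight and the fraction of bad cells sum to at most
$$6m^2LU\delta/\epsilon\le\epsilon^2/(LU).$$
Set all patterns to zero on the bad cells. By Lemma 3(a), each score drops by at most $\epsilon$.

The jobs that failed or were set aside weigh at most $\delta m+\delta+\epsilon^2/(LU)\le\epsilon^2$. Give each of them the constant pattern $1/(\epsilon+\rho_i)\le U_i$. Its score is at least $1-4\epsilon$ by Lemmas 2 and 3(c). These patterns add at most $\epsilon$ to any link.

Finally, round all values down to multiples of $\epsilon/L$, which costs at most $\epsilon$ in score. Every score is now at least $1-7\epsilon$, and (3) holds. ∎

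**Lemma 6 (Realization).** *Let $\lambda\in\bar\Lambda$ and let $D$ be any clock. Suppose patterns from the menus satisfy (3) with right side $1+5\epsilon$. Then Algorithm 1 outputs a feasible periodic schedule in which job $i$ has speed at least $(1-16\epsilon)\lambda_i$.*

*Proof.* For a free pattern, every clock digit lies above or below $D_i$. An offset therefore shifts the slot averages of each frame cyclically, and costs at most $\epsilon$ in score by Lemma 3(b).

At a fixed time in $[0,H_0)$, over the sample space, each link load has mean at most $1+5\epsilon$ and variance at most $U^2m\beta$. By Chebyshev's inequality, line 4 acts during a fraction at most $m^2U^2\beta/\epsilon^2\le\epsilon/(LU)$ of the time. Thus $\Phi_i(\hat\xi_i)\ge1-9\epsilon$.

Since values are at most 1, job $i$ has at least $(1-9\epsilon)\lambda_i$ non-overlapping runs of positive value per unit time. If $[u,v]$ is one of them, then $[\theta u,\theta v]$ fits under $x_i$. This follows from Lemma 3(d) and $\theta(1-\epsilon)\ge1$. By Lemma 1, the speed is at least $(1-9\epsilon)\lambda_i/\theta\ge(1-16\epsilon)\lambda_i$.

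For feasibility, $x_i\le(1+\epsilon)/\theta\le1$. Since $\sum_ia_{ie}\rho_i\le1$, each link has load at most $(1+6\epsilon+\epsilon)/\theta=1$. ∎

**Theorem 7 (Approximation scheme for speeds).** *Given configured jobs on $m$ shared links and rational targets $\lambda$, one can either correctly report $\lambda\notin\Lambda$, or output a periodic schedule with speeds at least $(1-16\epsilon)\lambda$. The algorithm is deterministic. Its running time is $f(m,\epsilon)$ times a fixed polynomial in the input length, where $f(m,\epsilon)=2^{2^{(m/\epsilon)^{O(m)}}}$.*

*Proof.* Reject if $\lambda\notin\bar\Lambda$. Otherwise build the clock and the menus, and put $d=m2^{|D|}$. At most $mdU/\epsilon$ jobs have weight above $\epsilon/(dU)$. Enumerate their patterns. For each choice, solve the linear program that gives every other job a convex combination of its menu patterns, subject to (3).

If all these programs are infeasible, Lemma 5 shows that $\lambda\notin\Lambda$. Otherwise, a basic solution splits at most $d$ jobs. Give each split job any pattern from its menu. Every load rises by at most $\epsilon$, so Lemma 6 applies.

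Each menu has at most $(LU/\epsilon+1)^{2^{d_0+2q}}$ patterns, and $d_0=(m/\epsilon)^{O(m)}$. This gives the running time. ∎

For the joint problem we use the theorem of Patt-Shamir and Rawitz [17, Theorem 1]. For any fixed dimension, there is a polynomial-time $(1-\epsilon)$-approximation for choosing at most one item from each of several classes, maximizing total profit subject to a vector capacity.

**Theorem 8 (Joint admission, allocation and interleaving).** *Fix $m$, $|\mathcal R|$ and $\epsilon$. In polynomial time one can find a set $S$ of jobs, configurations with $\sum_{i\in S}\mathbf d_i\le\mathbf 1$, and a feasible periodic schedule whose speeds $\lambda_i$ satisfy*
$$\sum_{i\in S}\mu_i\Big(\frac{\lambda_i}{1-18\epsilon}\Big)\ge(1-\epsilon)\,\mathrm{OPT}.$$
*For linear utilities, this is a $(1-19\epsilon)$-approximation for Problem (2).*

*Proof.* For each configuration, consider the targets $(1-\epsilon)^l/P$ with $l\ge0$, down to the first one below $\epsilon/(nP)$.

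Let $\lambda^*$ be the speeds in any solution of (2). By time sharing, the speeds $(1-\epsilon)\lambda_i^*+\epsilon/(nP_i)$ are feasible for the same jobs and configurations. Rounding them down to the grid gives $\tilde\lambda\in\Lambda$ with $\tilde\lambda_i\ge(1-\epsilon)^2\lambda_i^*$.

The clock for $\tilde\lambda$ has at most $d_0$ positions, within a range of polynomial length determined by the input. Enumerate all such clocks. For each one, form a knapsack instance with one class per job. An item is a configuration, a grid target $\tilde\lambda_i$, and a pattern from the resulting menu. Its profit is $\mu_i(\tilde\lambda_i/(1-\epsilon)^2)$. The constraints are $\sum\mathbf d_i\le\mathbf 1$, the $m$ inequalities $\sum_ia_{ie}\rho_i\le1$, and (3).

The dimension is constant. By Lemma 5, one of these instances has optimum at least $\sum\mu_i(\lambda_i^*)$. Apply [17] to each instance, keep the best answer, and run Algorithm 1. By Lemma 6, each admitted job has speed at least $(1-16\epsilon)\tilde\lambda_i$. Since $(1-16\epsilon)(1-\epsilon)^2\ge1-18\epsilon$, the bound follows. ∎

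The *affinity graph* of [6] joins job $i$ to link $e$ when $a_{ie}>0$.

**Corollary 9 (Forests).** *If the affinity graph is a forest of maximum degree $\Delta$, the guarantee of Theorem 7 holds for any number of links, with factor $1-17\epsilon$. The running time is a function of $\Delta$ and $\epsilon$ times a polynomial.*

*Proof.* Root each tree at a link. Use $1/\epsilon$ phases of equal length. In phase $l$, pause the jobs at depths $2j+1$ with $j\equiv l\pmod{1/\epsilon}$. The remaining components have size bounded in terms of $\Delta$ and $\epsilon$.

Apply Theorem 7 to each component. If one is rejected, then $\lambda\notin\Lambda$. Otherwise all periods are $\theta$ times a power of two, so the longest can serve as the phase length. Every job is paused in exactly one phase. ∎

## V. General Networks and Lower Bounds

In this section the configurations are fixed and the number of links is arbitrary. We first bound what interleaving can gain over two simple policies.

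*Proportional fair sharing* maximizes $\sum\log x_i$ over the jobs that currently have pending data, subject to (1) and $x_i\le1$. Jobs follow the priority rule. This policy needs no knowledge of layer times.

**Theorem 10 (Factor two).** *Let $\lambda\in\bar\Lambda$.*

*(a) If each link is used by at most $k\ge2$ jobs, static reservation achieves the speeds $\lambda/(2-1/k)$. Hence linear programming over $\bar\Lambda$ gives a $(2-1/k)$-approximation for any nonnegative weighted sum of speeds and for the minimum speed.*

*(b) If job $i$ starts $n_i$ iterations in $[0,H)$ under proportional fair sharing, then $\frac1n\sum_i\lambda_iH/n_i\le2$.*

*Proof.* (a) Use Lemma 2 with $\alpha=1-1/k$. Fix a link and put $z_i=a_{ie}\rho_i\le\rho_i$, so that $\sum_iz_i\le1$. Its load is at most $\sum_iz_i/(\alpha+z_i)$. By concavity and monotonicity, this is at most $k\cdot\frac{1/k}{\alpha+1/k}=1$.

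(b) The vector $\rho$ is a feasible allocation. The first-order optimality condition therefore gives $\sum_{i\in A}\rho_i/x_i\le|A|$, where $A$ is the set of jobs with pending data.

Suppose job $i$ has pending data for total time $p_iH$, and let $s_i=\lambda_iH/n_i$. It sends at most $n_ir_i$ data. By Cauchy–Schwarz, the integral of $\rho_i/x_i$ over that time is at least $p_i^2s_iH$. Hence $\sum_i(p_i^2s_i-p_i)\le0$.

A job without pending data is computing, so $(1-p_i)s_i\le1$. Since $1-2p^2\le2(1-p)^2$ for all $p$, it follows that $s_i(1-2p_i^2)\le2(1-p_i)$. Equivalently, $s_i-2\le2(p_i^2s_i-p_i)$. Summing over $i$ proves the claim. ∎

For the matching lower bounds we use two known results. A vertex set is *independent* if it contains no entire hyperedge. Sizes of vertex sets are measured as fractions of the total vertex weight. Fix integers $Q,k\ge2$ and $\gamma>0$.

- **Guruswami and Lee [20].** It is NP-hard to distinguish the following cases for a $Qk$-uniform hypergraph. Either some $k$-coloring has each color at least $Q-1$ times in every hyperedge, or every independent set has measure at most $\gamma$.
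- **Bansal and Khot [21].** Assuming the UGC, it is NP-hard to distinguish the following cases for a $k$-uniform hypergraph. Either there are $k$ disjoint vertex sets of total measure at least $1-\gamma$, each meeting every hyperedge at most once, or every independent set has measure at most $\gamma$.

**Theorem 11 (The factor two is optimal).** *Let $\eta>0$. The following hold even for single-layer jobs with identical times.*

*(a) It is NP-hard to approximate the largest minimum speed, or the largest weighted total speed, within $2-\eta$.*

*(b) Assume the UGC and fix $k\ge2$. It is NP-hard to approximate the largest weighted total speed within $2-1/k-\eta$, even with at most $k$ jobs per link and all $a_{ie}\in\{0,1\}$.*

*Proof.* Create a job with $r=1$ and $c=k-1$ for each vertex, weighted by its measure. Create a link for each hyperedge. A job uses the links of the hyperedges containing it, with coefficient $1/(Q+k-1)$ in (a) and 1 in (b).

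In the first case of either result, let the $k$ classes take turns transmitting for one time unit each. In (a), a hyperedge contains at most $Qk-(k-1)(Q-1)=Q+k-1$ vertices of one color. The schedule is thus feasible and every job has speed $1/k$. In (b), the weighted total speed is at least $(1-\gamma)/k$.

For the second case, put $\tau=(Q+k-1)/(Qk)$ in (a) and $\tau=1/k$ in (b). By (1), the jobs with $x_i(t)>\tau$ form an independent set at every time.

A job that finishes $n_i$ iterations in $[0,H]$ computes for time at least $(k-1)n_i$, and sends nothing while computing. Therefore
$$n_i\le\tau\big(H-(k-1)n_i\big)+\big|\{t\le H:x_i(t)>\tau\}\big|.$$
Averaging over the vertex measure bounds the weighted total speed, and hence the minimum speed, by
$$\frac{\tau+\gamma}{1+(k-1)\tau}.$$
As $\gamma\to0$, and $Q\to\infty$ in (a), this tends to $1/(2k-1)$. The gap therefore tends to $2-1/k$. For (a), choose $k$ large. ∎

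Our last result shows that the dependence on $\epsilon$ in Theorem 7 cannot be polynomial.

**Theorem 12 (One link).** *Unless P = NP, no algorithm gives the guarantee of Theorem 7 in time polynomial in the input length and $1/\epsilon$, even for single-layer jobs on one link.*

*Proof.* We reduce from packing positive integers $s_j\le B$ of total size $kB$ into $k$ bins of size $B$. This problem is strongly NP-hard [22].

Put $T=k(B+1)$ and let all link coefficients be 1. Job 0 has $r=1$, $c=B$ and target $1/(B+1)$. Job $j$ has $r=s_j$, $c=T-s_j$ and target $1/T$. Given a packing, alternating job 0 with the bins meets all targets.

Conversely, suppose $(1-\eta)\lambda\in\Lambda$, where $\eta=1/(20nT)$. The *work* of a job in an interval is its computing time plus the data it sends. Its *idleness* is the length of the interval minus its work. Take a long schedule consisting of complete iterations, with $H$ a multiple of $3T$, in which each job does at least $(1-2\eta)H$ work. Some window of length $3T$ then has total idleness at most $6\eta nT=0.3$.

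A *transmission* is the interval from the first to the last bit of a message. Its *midpoint* is a time when half of the message has been sent. The window contains $k+1$ consecutive midpoints of job 0, each at distance at least $1/2$ from its ends.

While two transmissions overlap, total idleness grows at rate at least 1. Another job's transmission containing one of these midpoints would overlap job 0's transmission for time at least $1/2$ inside the window. So no such transmission exists.

The midpoints span an interval of length at least $T$. In it, job $j$ does at least $T-0.3>T-s_j$ work, so it transmits. That transmission lies between two consecutive midpoints. Such a gap has length at most $B+1.3$ and carries one unit of job 0's data. The integer sizes assigned to it thus sum to at most $B$, which gives a packing.

Running the supposed algorithm with $16\epsilon\le\eta$ would decide the packing problem in polynomial time. ∎

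## VI. Conclusions

We studied layered DNN jobs whose speeds are coupled through shared links. For a fixed number of links, a near-optimal schedule needs only a constant number of common clock digits. This restores the knapsack structure of [1] and yields an approximation scheme for joint admission, allocation and interleaving. For general networks, the approximation threshold for weighted total speed and minimum speed is exactly 2, and static reservation attains it.

The results concern long-run speeds with deterministic layer times and preemptible communication, and we report no experiments. It remains open to obtain a practical dependence on $m$ and $\epsilon$, to remove the degree bound for forests, and to handle pipeline-parallel and tensor-parallel jobs, whose iterations contain long chains of dependent messages.
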